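# An Exact Actuator-Rate Threshold for Disturbance Rejection with Unknown Time-Varying Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the actuators of an uncertain, fully actuated vehicle must be to reject an unknown load. The basic plant is an $n$-axis double integrator with an unknown, time-varying, positive definite inertia matrix, and only position is measured. On axis $i$, the load stays strictly within the thrust limit and changes at rate at most $L_i$, while the actuator has rate limit $R_i>L_i$. The decisive quantity is the sum $\rho=\sum_i L_i/R_i$. If $\rho<1$, a set-valued active disturbance rejection control (ADRC) scheme achieves global practical rejection under hard magnitude and rate limits, for any known inertia bounds. It also achieves global practical stabilization when the inertia has a known Lipschitz constant. If $\rho>1$ and the inertia bounds are wide enough, no deterministic causal controller achieves practical rejection. The optimal rejection time, in the worst case over the bounds and the accuracy, is found exactly. For stabilization, the threshold is sharp when the load amplitude is unrestricted, and sharp within a factor of two otherwise. The same threshold governs the rejection of slow loads by damped vehicles with Coriolis forces and time-varying drag.

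**Index Terms.** Active disturbance rejection control, actuator rate limits, fundamental limitations, set-valued observers, underwater vehicles.

## I. Introduction

An underwater vehicle holds station by cancelling wave and current loads with thrusters whose magnitude and rate are limited. Its inertia and drag are poorly known, and they change with attitude, payload and the surrounding flow [1]. A basic design question is therefore how fast the thrusters must be.

Existing methods answer parts of this question. Output regulation under amplitude and rate limits has been studied for known linear plants [2]. Multivariable super-twisting control [3] and extended high-gain observers with dynamic inversion [4] tolerate uncertain input matrices, but do not work within a prescribed rate limit. Adaptive performance control enforces both limits under an implicit sufficient feasibility condition, proved in [5] for single-input plants.

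ADRC estimates the load and the model error together with an extended state observer (ESO) [6], [7]. Le, Tan, Yang, Monty and Pu [8] pointed out that its usual analysis presumes a bounded input and input rate, and they added a saturation followed by a low-pass filter. Their theorem assumes that the disturbance estimate stays inside the thrust limits, and it selects gains that keep the saturation inactive. It also requires a sufficiently fast filter, and the rate bound supplied by the filter grows with its cutoff frequency. It does not determine which fixed actuators suffice.

This paper gives a sharp answer in terms of

$$\rho=\sum_{i=1}^n \frac{L_i}{R_i}.\tag{1}$$

With known inertia, it is enough that each term be below one. With unknown time-varying inertia, the terms add up. In the worst case, six equally loaded axes need actuators six times as fast as the load, and any larger factor suffices however wide the inertia bounds are.

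Three results are proved.

- **Sufficiency (Theorem 1).** For the double-integrator model, $\rho<1$ gives global practical rejection from sampled positions. It gives global practical stabilization when the inertia has a known Lipschitz constant. Both actuator limits may be active.
- **Necessity (Theorem 2).** For $\rho>1$ and wide inertia bounds, every deterministic causal controller fails to reject the load. The worst-case rejection time has a closed form and is finite exactly when $\rho<1$.
- **Damped vehicles (Theorem 3).** For slow loads, the same threshold holds for the nonlinear vehicle model with time-varying drag. No rate bound on the hydrodynamic forces is assumed.

Several tools are borrowed. Set-valued estimation goes back to [9]. The Steiner-point inequality in Lemma 1 comes from convex body chasing [10]–[12] and is used here with the exponential perturbations of [13]. Convex body chasing has also been used to select plant models online [14], [15]. Those results bound total movement but allow jumps. The step added here is to filter the uncertainty set together with the input, which turns a movement bound into a hard rate limit. The lower bound combines the hypercube adversary of that literature [11], [16] with cyclic exhaustive polling [17], and realizes it as a mechanical motion. A related planar pursuit game with uncertain bearings is studied in [18].

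## II. Preliminaries and Problem Formulation

The Euclidean norm and its induced norm are written $\|\cdot\|$, and $e_i$ is the $i$th unit vector. For a positive vector $a$, let $Q(a)=\{z:|z_i|\le a_i \text{ for all } i\}$. Put $\|z\|_R=\max_i|z_i|/R_i$. The map $\mathrm{sat}(z,\kappa)$ clips each entry to $[-\kappa,\kappa]$. Sums of sets are Minkowski sums. The positive constants $c$ and $C$ may change from line to line.

### A. Vehicle Kinematics and Dynamics

Let $\eta\in\mathbb R^n$ be the pose, $v=\dot\eta$ the velocity, $\tau$ the input and $d$ the load. The vehicle model of [1], [8], with drag allowed to depend on time, is

$$M(\eta)\dot v+C_{\rm cor}(\eta,v)v+D(t,\eta,v)v+g(\eta)=\tau+d(t).\tag{2}$$

It is treated in Section V. Sections III and IV treat the form used for ADRC design, in which $d$ collects all non-inertial forces and the inertia is an unknown function of time:

$$M(t)\ddot\eta=\tau+d(t).\tag{3}$$

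In both models, $w=\tau+d$ is the uncancelled load. The measurement is $y=\eta$ unless noise is mentioned.

### B. Problem Formulation

The input is Lipschitz and must satisfy

$$\tau(0)=0,\qquad \tau(t)\in Q(\bar\tau),\qquad \dot\tau(t)\in Q(R)\ \text{ a.e.}\tag{4}$$

**Assumption 1.** The load is Lipschitz, with $d(t)\in Q(\bar d)$ and $\dot d(t)\in Q(L)$ a.e. For all $i$, $0<L_i<R_i$ and $\bar\tau_i\ge\bar d_i+\delta$, where $\delta>0$. The case $\bar d_i=\bar\tau_i=\infty$ is allowed.

**Assumption 2.** In (3), $M(t)$ is symmetric and piecewise continuous, and $\underline mI\preceq M(t)\preceq\bar mI$ with $\underline m>0$.

A *controller* is any deterministic causal map from $y$ to an input satisfying (4). It may use all the bounds, but it does not know $M(\cdot)$ or $d(\cdot)$. Two objectives are considered. For each $\nu>0$, they ask for a controller and a function $\beta\in\mathcal{KL}$ such that the stated estimate holds along every admissible closed-loop solution, for as long as that solution is defined.

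1. *Rejection:*
$$\|w(t)\|\le\beta(\|w(0)\|,t)+\nu.\tag{5}$$
2. *Stabilization:* for a given $\mu<\infty$ and every $\mu$-Lipschitz $M$, the state $\chi=(\eta,v,w)$ satisfies
$$\|\chi(t)\|\le\beta(\|\chi(0)\|,t)+\nu.\tag{6}$$

For a positive vector $\Delta$, consider the infimum of the times $T$ for which some controller guarantees $\|w(t)\|\le\nu$ for all $t\ge T$ whenever $d(0)\in Q(\Delta)$. The *worst-case rejection time* $T^*(\Delta)$ is the supremum of this infimum over $\nu$, the inertia bounds and the magnitude bounds.

**Remark 1.** Suppose that acceleration is measured exactly. If $M$ is known, so is $w$, and $\dot\tau_i=-R_i\,\mathrm{sign}\,w_i$ rejects the load by time $\max_i\Delta_i/(R_i-L_i)$. If $M$ is unknown but constant, the classical sliding-mode argument [19] applies to $\dot\tau_i=-R_i\,\mathrm{sign}\,\ddot\eta_i$ and gives
$$\tfrac{d}{dt}\,w^\top M^{-1}w\le-2\textstyle\sum_i(R_i-L_i)|\ddot\eta_i|.$$
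In both cases, $L_i<R_i$ is enough.

## III. Method

The controller keeps the order of operations in [8]: estimation, saturation and filtering. Each operation now acts on a convex set of possible values of the required input.

### A. Set-Valued ESO Design

Let $a(t)$ be a commanded acceleration. The input that produces it is $p=Ma-d$, and the input error $z=\tau-p$ satisfies $\ddot\eta=a+M^{-1}z$. The command will be chosen so that, for some vector $L'$,

$$p(t)\in Q(\bar\tau),\qquad \dot p(t)\in Q(L'),\qquad \rho':=\textstyle\sum_iL_i'/R_i<1.\tag{7}$$

Samples are taken at $t_k=kh$, and a subscript $k$ denotes the value at $t_k$. The observer needs only a coarse estimate $\hat z_k$ with

$$\|z_k-\hat z_k\|\le r_k:=q\|\hat z_k\|+r_*,\qquad 0\le q<1.\tag{8}$$

For (3), we use

$$\hat z_k=\frac{\underline m+\bar m}{2}\left(\frac{y_k-2y_{k-1}+y_{k-2}}{h^2}-\langle a\rangle_k\right),\tag{9}$$

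where $\langle\cdot\rangle_k$ is the average over $[t_{k-2},t_k]$ with weight $(h-|t-t_{k-1}|)/h^2$. The values of $q$ and $r_*$ are given in the proof of Theorem 1.

Let $B_k$ be the closed ball with centre $\tau_k-\hat z_k$ and radius $r_k$. By (8), it contains $p_k$. The observer stores a compact convex set $K_k$, which it corrects and saturates by

$$K_k^+=K_k\cap B_k\cap Q(\bar\tau).\tag{10}$$

The input is held constant until a starting index $k_0$, which is $2$ for (9). By default, $K_{k_0}$ is the ball with centre $\tau_{k_0}$ and radius $2\|\hat z_{k_0}\|+r_*$.

### B. ADRC Design

Let $\theta$ have independent entries with densities $\frac{R_i}{2}e^{-R_i|\theta_i|}$. For a nonempty compact convex set $K$ with support function $H_K(\theta)=\max_{x\in K}\theta^\top x$, define its width and Steiner point by

$$W(K)=\mathbb E\,H_K(\theta),\qquad s(K)=\mathbb E\,\nabla H_K(\theta).\tag{11}$$

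The commanded input is $s(K_k^+)$.

**Lemma 1** (cf. [10], [11]). The maps $s$ and $W$ are linear under nonnegative Minkowski combinations, and $s(K)\in K$. If $K'\subseteq K$, then
$$\|s(K)-s(K')\|_R\le W(K)-W(K').$$
The Steiner point of a box or ball is its centre. A point has width zero, and $W(Q(a))=\sum_ia_i/R_i$. A ball of radius $r$ has width at most $c_Rr$, where $c_R=\sum_i1/R_i$.

**Proof.** Support functions are linear under these combinations, and $\nabla H_K\in K$ almost everywhere. Integration by parts gives
$$s_i(K)=R_i\,\mathbb E[H_K(\theta)\,\mathrm{sign}\,\theta_i].$$
The inequality follows because $H_K-H_{K'}\ge0$. The remaining statements follow from the symmetry of $\theta$ and from $\mathbb E|\theta_i|=1/R_i$. $\square$

For rejection, take $a\equiv0$ and $L'=L$. For stabilization, $a$ is generated by a saturated law of the type in [20], [21]:

$$\dot a=-a+u,\qquad a(0)=0,\qquad u=-\mathrm{sat}(\hat\xi_2,2\kappa)-\mathrm{sat}(\hat\xi_1,\kappa).\tag{12}$$

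Here $u=0$ before $t_2$. On $[t_k,t_{k+1})$ with $k\ge2$,
$$\hat v=(y_k-y_{k-1})/h,\qquad \hat\xi_1=y_k+2\hat v+a_k,\qquad \hat\xi_2=\hat v+a_k.$$

The entries of $a$ and $\dot a$ are bounded by $3\kappa$ and $6\kappa$. Put $L_i'=L_i+3\sqrt n(\mu+2\bar m)\kappa$. When $\rho<1$, fix $\kappa>0$ so small that $\rho'<1$ and $3\sqrt n\,\bar m\kappa\le\delta$. Then (7) holds whatever the state is.

### C. Rate-Limited Filter

The input is filtered with the largest gain in $(0,1]$ that the rate limit permits:

$$\omega_k=\min\left\{1,\frac{h}{\|s(K_k^+)-\tau_k\|_R}\right\},\qquad \tau_{k+1}=(1-\omega_k)\tau_k+\omega_k\,s(K_k^+).\tag{13}$$

A zero denominator gives $\omega_k=1$, and $\tau$ is linear between samples. The set is filtered with the same gain and then enlarged to allow for the drift of $p$:

$$K_{k+1}=(1-\omega_k)K_k+\omega_kK_k^++Q(hL').\tag{14}$$

If $K_k^+$ is ever empty, the input is held from then on. Thus (4) holds for every measurement signal.

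### D. Closed-Loop Error Dynamics

**Lemma 2.** Suppose that $K_{k_0}$ is a box or ball centred at $\tau_{k_0}$ and containing $p_{k_0}$. From $t_{k_0}$ on, and for as long as (7) and (8) hold,

$$\|z(t)\|_R\le\max\{W(K_{k_0})-(1-\rho')(t-t_{k_0}),\,W_*\}+3h,\tag{15}$$

where $W_*=c_R(h\|R\|+r_*)/(1-q)+h$. The default initial set satisfies the hypothesis, and its width is at most $3c_R(\|z_{k_0}\|+r_*)/(1-q)$.

**Proof.** If $p_k\in K_k$, then $p_k\in K_k^+$, and so $p_{k+1}\in K_{k+1}$. If $\tau_k=s(K_k)$, linearity of $s$ gives $\tau_{k+1}=s(K_{k+1})$. Both properties therefore hold by induction. Lemma 1, applied to $\{p_k\}\subseteq K_k$, gives $\|z_k\|_R\le W(K_k)$.

If $\omega_k<1$, then
$$\begin{aligned}W(K_{k+1})&=W(K_k)-\omega_k\big(W(K_k)-W(K_k^+)\big)+\rho'h\\&\le W(K_k)-\omega_k\|\tau_k-s(K_k^+)\|_R+\rho'h\\&=W(K_k)-(1-\rho')h.\end{aligned}$$

If $\omega_k=1$, the point $s(K_k^+)\in B_k$ lies within $h\|R\|$ of $\tau_k$. Hence $\|\hat z_k\|\le h\|R\|+r_k$, which implies $r_k\le(h\|R\|+r_*)/(1-q)$. It follows that $W(K_{k+1})\le W(B_k)+\rho'h\le W_*$.

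Iterating the two bounds and using $\|\dot z\|_R\le2$ between samples proves (15). The last statement follows from (8), which gives $\|z_k\|\le2\|\hat z_k\|+r_*$ and $(1-q)\|\hat z_k\|\le\|z_k\|+r_*$. $\square$

**Theorem 1.** Consider (3) under Assumptions 1 and 2, with $\rho<1$. For any inertia bounds and any $\nu>0$, the controller (9)–(14) with sufficiently small $h$ satisfies (4) and has the following properties.

(a) With $a\equiv0$, it achieves rejection (5).

(b) For any given $\mu<\infty$, with $a$ from (12), it achieves stabilization (6). For fixed $\delta$, the function $\beta$ is independent of $\nu$ and of the magnitude bounds.

(c) If $d(0)\in Q(\Delta)$, $a\equiv0$ and $K_2=Q(\Delta+2hL)$, then $\|w(t)\|\le\nu$ for all $t\ge(1-\rho)^{-1}\sum_i\Delta_i/R_i$.

All three properties persist under measurement noise $\|y-\eta\|\le h^3$.

**Proof.** Let $h\le1$. The constants below do not depend on $h$, the initial state or the magnitude bounds.

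*Step 1: Observer estimate.* The second difference of $\eta$ equals $h^2\langle\ddot\eta\rangle_k$. Since $\|\dot z\|\le2\|R\|$, the bracket in (9) equals $\langle M^{-1}\rangle_kz_k$ up to an error of norm at most $4h\|R\|/\underline m+4h$. The matrix $\langle M^{-1}\rangle_k^{-1}$ is symmetric with spectrum in $[\underline m,\bar m]$. Multiplying by it proves (8) with
$$q=\frac{\bar m-\underline m}{\bar m+\underline m},\qquad r_*=4\bar mh\left(\frac{\|R\|}{\underline m}+1\right).$$

*Step 2: Rejection.* Since $z(0)=w(0)$, Lemma 2 gives

$$\|z(t)\|_R\le\max\{C\|w(0)\|-(1-\rho')t,\,0\}+Ch,\qquad t\ge0.\tag{16}$$

When $a\equiv0$, we have $z=w$, which proves (a). In (c), $W(K_2)=\sum_i\Delta_i/R_i+2\rho h$. From the stated time on, (15) gives $\|w\|_R\le\max\{2h,W_*\}+3h=O(h)$.

*Step 3: Stabilization.* Put $X=\|\chi(0)\|+h$, $f=M^{-1}z$, $\xi_1=\eta+2v+a$ and $\xi_2=v+a$. Then
$$\dot\xi_1=\xi_2+u+2f,\qquad \dot\xi_2=u+f.$$
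By (16), $\|f\|\le CX$ at all times. After a time at most $CX$, we have $\|f\|\le Ch$, and $\|\ddot\eta\|\le C$ over the preceding two sampling periods. From then on,
$$\|\hat\xi_2-\xi_2\|\le Ch,\qquad \|\hat\xi_1-\xi_1\|\le Ch(1+\|v\|).$$

Take $h$ small relative to $\kappa$. Whenever $|\xi_{2,i}|\ge3\kappa/2$, this quantity decreases at rate at least $\kappa/4$. Hence all entries of $\xi_2$ enter $[-3\kappa/2,3\kappa/2]$ and stay there. The first saturation in (12) is then inactive, $\|v\|\le C$, and
$$\dot\xi_1=-\mathrm{sat}(\xi_1,\kappa)+O(h).$$
Each entry of $\xi_1$ now approaches $[-\kappa,\kappa]$ at speed at least $\kappa/2$ and stays there. Afterwards the state obeys, up to an input of size $O(h)$,
$$\dot\xi_1=-\xi_1,\qquad \dot\xi_2=-\xi_1-\xi_2,\qquad \dot a=-\xi_1-\xi_2-a.$$
All eigenvalues of this system equal $-1$.

Each of the two saturated phases lasts at most a constant times the norm of the state at its start. Since $u$ is bounded and $\|f\|\le CX$, the time and the state up to the linear phase are bounded by a class-$\mathcal K$ function of $X$. Using $w=z+Ma$, we obtain
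$$\|\chi(t)\|\le\gamma(X)e^{-t/2}+Ch$$
with $\gamma\in\mathcal K$ independent of $h$. This gives (6) with $\beta(r,t)=\gamma(2r)e^{-t/2}$ once $\gamma(2h)+Ch\le\nu$. $\square$

**Remark 2.** The margins $\delta$ and $1-\rho$ determine $\kappa$, and the accuracy then determines $h$. Wider inertia bounds call for faster sampling and a gentler outer loop. They never call for faster actuators.

## IV. Necessity of the Rate Condition

With unknown inertia, an acceleration along one axis is compatible with large uncancelled loads on the other axes. The construction below uses this to make the controller treat the axes one at a time. Put $t_d=\min_i\bar d_i/L_i\in(0,\infty]$.

**Theorem 2.** Consider (3) under Assumptions 1 and 2, with exact measurements.

(a) The worst-case rejection time is

$$T^*(\Delta)=\frac{\sum_i\Delta_i/R_i}{1-\sum_iL_i/R_i}\quad\text{if }\rho<1,\qquad T^*(\Delta)=\infty\quad\text{if }\rho\ge1.\tag{17}$$

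(b) Let $\rho>1$. There are constants $\Lambda,c,C$, depending only on $L$ and $R$, with the following property. If $\bar m\ge\Lambda\underline m$, then every controller and every $t_s\in(0,t_d)$ admit a closed-loop solution with $\eta(0)=v(0)=0$, $\|w(0)\|=t_s\|L\|$ and

$$\|w(t)\|\ge c(t+t_s),\qquad \|\dot M(t)\|\le\frac{C\underline m}{t+t_s},\qquad 0\le t<t_d-t_s.\tag{18}$$

Consequently, rejection is impossible for every choice of magnitude bounds. If $t_d=\infty$, stabilization is impossible for every $\mu>0$.

(c) Let $\rho>2$, and let the magnitude bounds be finite. Then there are inertia bounds and a finite $\mu$ for which stabilization is impossible.

**Proof.** We prescribe a motion and a load, and then find an inertia that makes them a solution of (3). No constant below depends on the controller.

*Step 1: Schedule.* Fix $\iota\in(0,1]$ and put $\tilde R=(1+\iota)R$ and $\tilde\rho=\rho/(1+\iota)$. Divide time into stages $[T_{k-1},T_k]$ of length $\ell_k$, with $T_0=0$. In stage $k$, the axis $i\equiv k\pmod n$ is called active. Define reserves by
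$$A_i(0)=\Delta_i,\qquad \dot A_i=\begin{cases}L_i-\tilde R_i,& i\text{ active},\\ L_i,&\text{otherwise}.\end{cases}$$
A stage ends when the active reserve reaches zero. For $n=1$ there is only one stage. The total reserve is

$$S(t):=\textstyle\sum_iA_i(t)/\tilde R_i=S(0)+(\tilde\rho-1)t.\tag{19}$$

Every reserve is emptied during any $n$ consecutive stages, so $T_{k+n}-T_k\ge S(T_k)$. The stages therefore cover all times at which $S>0$.

*Step 2: Load and motion.* Let $i$ be active in stage $k$. Put $d^0=0$ if $k\le n$, and $d^0=d_i(T_{k-n})$ otherwise. Choose $\sigma_k\in\{-1,1\}$ with $\sigma_k(\tau_i(T_{k-1})+d^0)\ge0$, and set
$$d_i(t)=\begin{cases}\sigma_k(\Delta_i+L_it)&\text{on }[0,T_k],\ \ k\le n,\\ d^0+\sigma_kL_i(t-T_{k-n})&\text{on }[T_{k-n},T_k],\ \ k>n.\end{cases}$$
Then $|\dot d_i|=L_i$ and $|d_i(t)|\le\Delta_i+L_it$. Moreover,
$$\sigma_kw_i(T_{k-1})\ge A_i(T_{k-1})=(\tilde R_i-L_i)\ell_k.$$
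During the stage, $\sigma_kw_i$ falls at rate at most $R_i-L_i$. Hence

$$\sigma_kw_i(t)\ge\iota R_i\ell_k\qquad\text{on stage }k.\tag{20}$$

Since $|\dot w_i|\le2R_i$, half of this bound persists for a further time $\iota\ell_k/4$.

Put $\underline\ell_1=\ell_1$ and $\underline\ell_k=\min\{\ell_{k-1},\ell_k\}$. Let $b=\sigma_1e_1$ on the first stage. On stage $k\ge2$, move $b$ along the segment from its previous value to $\sigma_ke_i$ in time $\iota\underline\ell_k/4$, and then hold it. Use a fixed smooth profile that is flat at both ends. On stage $k$, this gives

$$\tfrac12\le\|b\|\le1,\qquad b^\top w\ge c\,\underline\ell_k,\qquad \|\dot b\|\le C/\underline\ell_k,\qquad \|\ddot b\|\le C/\underline\ell_k^2.\tag{21}$$

For constants $m,t_s>0$, prescribe
$$\eta(0)=v(0)=0,\qquad \ddot\eta=(t+t_s)\,b/m.$$
This definition is not circular. The motion up to $T_{k-1}$ determines $\tau(T_{k-1})$, which determines $\sigma_k$ and hence the motion on stage $k$. The sign $\sigma_k$ also fixes earlier values of $d_i$, but those values were not used to define the earlier motion.

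*Step 3: Inertia.* For vectors with $b^\top f>0$, use the BFGS matrix

$$\mathcal M(b,f)=\frac{ff^\top}{b^\top f}+I-\frac{bb^\top}{\|b\|^2}.\tag{22}$$

It is smooth in $(b,f)$, symmetric and positive definite, and $\mathcal M(b,f)b=f$. Thus
$$M(t)=m\,\mathcal M\big(b(t),\,w(t)/(t+t_s)\big)$$
satisfies $M\ddot\eta=w$. The prescribed motion is a closed-loop solution for this $M$ and $d$.

*Step 4: Proof of (a).* Take any $T$ with $S(T)>0$. Only finitely many stages meet $[0,T]$. On this interval, the arguments of $\mathcal M$ lie in a compact subset of $\{b^\top f>0\}$ that is independent of the controller. There are therefore fixed inertia and magnitude bounds, and a fixed $\nu>0$, for which every controller admits a solution with $\|w(T)\|>\nu$. Hence $T^*(\Delta)\ge T$.

By (19), $S(T)>0$ means $(1+\iota-\rho)T<\sum_i\Delta_i/R_i$. Letting $\iota\to0$ gives the lower bound in (17). Theorem 1(c) gives the upper bound.

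*Step 5: Proof of (b).* Choose $\iota$ with $\tilde\rho>1$, and take $\Delta=t_sL$. For $k>n$, the active reserve vanishes at both $T_{k-n}$ and $T_k$, so
$$\tilde R_i\ell_k=L_i(T_k-T_{k-n}).$$
Step 1 also gives
$$(\tilde\rho-1)(T_k+t_s)\le S(T_k)=S(T_{k-n})+(\tilde\rho-1)(T_k-T_{k-n})\le\tilde\rho\,(T_k-T_{k-n}).$$
Hence $\ell_k\ge c(T_k+t_s)$. The same holds for $k\le n$, because the whole schedule is proportional to $t_s$. In addition, $A_i(t)\le L_i(t+t_s)$ gives $\ell_k\le C(T_{k-1}+t_s)$. Together these bounds imply

$$\underline\ell_k\ge c(t+t_s)\qquad\text{on stage }k.\tag{23}$$

Also $\|w\|\le2\|R\|(t+t_s)$. By (21) and (23), the pair $(b,w/(t+t_s))$ stays in a fixed compact subset of $\{b^\top f>0\}$, and its derivative is $O(1/(t+t_s))$. The spectrum of $\mathcal M$ therefore stays in a fixed interval $[c_1,C_1]$. Taking $m=\underline m/c_1$ and $\Lambda=C_1/c_1$ proves (18). The load is admissible while $t+t_s\le t_d$.

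If $t_d<\infty$, letting $t_s\to0$ contradicts (5) for $\nu<ct_d$. If $t_d=\infty$, then $w$ is unbounded, and $M$ is $\mu$-Lipschitz once $t_s$ is large.

*Step 6: Proof of (c).* Use instead the periodic schedule $\ell_k=2t_dL_i/(\rho R_i)$. Its period is $2t_d$, and $\ell_k<t_d$. Choose $\sigma_k$ with $\sigma_k\tau_i(T_{k-1})\ge0$, and set
$$d_i(t)=\sigma_kL_i\big(t_d-|t-T_k|\big)\qquad\text{for }|t-T_k|\le t_d,$$
with $d_i=0$ before the first such interval. This load is admissible for all time. On stage $k$,
$$\sigma_kw_i\ge L_it_d-R_i\ell_k=(\rho/2-1)R_i\ell_k.$$
Thus (20) holds with $\iota=\min\{1,\rho/2-1\}$. Define $b$ as before, and take $\ddot\eta=b$ and $M=\mathcal M(b,w)$. Since $w$ is bounded, $M$ has fixed spectral bounds and a fixed Lipschitz constant. But $\|w(t)\|\ge c$ for all $t$, which contradicts (6) for $\nu<c$. $\square$

**Remark 3.** For finite amplitudes and $1<\rho\le2$, part (b) rules out a stabilization estimate that is independent of the amplitudes, such as the one in Theorem 1(b). It does not rule out an estimate that grows with them.

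## V. The Damped Vehicle

This section treats (2), where Coriolis and drag forces may change faster than the input can. The estimate (8) is now obtained from dissipation.

**Assumption 3.** The coefficients of (2) are locally Lipschitz. The inertia is symmetric, $\underline mI\preceq M\preceq\bar mI$, and $\dot M=C_{\rm cor}+C_{\rm cor}^\top$ along motions. With $D_0=D(t,\eta,0)$, there are known constants $\alpha,\Gamma>0$ and $\bar g\ge0$ such that
$$D+D^\top\succeq2\alpha I,\qquad \|D_0\|\le\Gamma,\qquad \|C_{\rm cor}\|+\|D-D_0\|\le\Gamma\|v\|,\qquad \|g\|\le\bar g.$$
The matrix $D_0$ is $\Gamma$-Lipschitz in $\eta$.

The magnitude bounds are now finite and fixed. The rate bounds are $\epsilon L$ and $\epsilon R$ with $\epsilon\in(0,1]$, so that $\rho$ does not depend on $\epsilon$.

**Lemma 3.** Let $M,C_{\rm cor},D$ be evaluated along a motion under Assumption 3, with $\|C_{\rm cor}\|+\|D\|\le\ell$. Suppose that
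$$M\dot\xi+(C_{\rm cor}+D)\xi=z+f,\qquad \|\dot z\|\le2\epsilon\|R\|,\qquad \|f\|\le\bar f.$$
Put $\psi(t)=\epsilon+\bar f+e^{-\alpha t/\bar m}\|\xi(0)\|$. There are constants $C_0,C_1,h,m_0$ and $q<1$, depending only on $\underline m,\bar m,\alpha,\ell,R$, such that

$$\|\xi(t)\|\le C_0\big(\|z(t)\|+\psi(t)\big),\tag{24}$$

and $\hat z_k=\frac{m_0}{h}\int_{t_{k-1}}^{t_k}\xi\,dt$ satisfies (8) for any $r_*\ge C_1\psi(t_{k-1})$.

**Proof.** The energy $E=\frac12\xi^\top M\xi$ satisfies

$$\dot E\le\xi^\top(z+f)-\alpha\|\xi\|^2.\tag{25}$$

The comparison lemma for $\sqrt E$, together with $\|z(t')\|\le\|z(t)\|+2\epsilon\|R\|(t-t')$, gives (24). Put $m_0=32\ell^2/\alpha$, and enlarge $C_0$ so that $2m_0C_0\ge1$.

Let $Z=\|z_k\|$ and $\varpi=(1+2h\|R\|)\psi(t_{k-1})$. On $[t_{k-1},t_k]$,
$$\|z+f-z_k\|\le\varpi,\qquad \|\xi\|\le C_0(Z+\varpi).$$

First suppose that $\varpi\le\vartheta Z$, where $\vartheta\le1/2$ is fixed below. Integrating $\frac d{dt}(M\xi)=z+f+(C_{\rm cor}^\top-D)\xi$ gives
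$$hZ/2\le4\bar mC_0Z+\ell\textstyle\int\|\xi\|.$$
For $h\ge16\bar mC_0$, the Cauchy–Schwarz inequality yields $\int\|\xi\|^2\ge hZ^2/(16\ell^2)$. Integrating (25) now gives
$$z_k^\top\hat z_k\ge m_0Z^2\left(\frac{\alpha}{16\ell^2}-\frac{2\bar mC_0^2}{h}-2C_0\vartheta\right)\ge Z^2,$$
once $h$ is fixed large and $\vartheta$ small. Since $\|\hat z_k\|\le2m_0C_0Z$,
$$\|z_k-\hat z_k\|^2\le\|\hat z_k\|^2-Z^2\le q^2\|\hat z_k\|^2,\qquad q^2=1-(2m_0C_0)^{-2}.$$

If instead $Z<\varpi/\vartheta$, then $\|z_k\|+\|\hat z_k\|\le C_1\psi(t_{k-1})$ for a suitable $C_1$. Thus (8) holds in both cases. $\square$

**Theorem 3.** Consider (2) under Assumptions 1 and 3, with finite magnitude bounds and rate bounds $\epsilon L$ and $\epsilon R$.

(a) Let $\rho<1$ and $X_0>0$. There is a constant $C$ with the following property. For all $\epsilon\in(0,1]$ and $X,\bar g\le X_0$, some controller guarantees

$$\sup_{t\ge0}(\|v\|+\|w\|)\le C(X+\epsilon+\bar g),\qquad \limsup_{t\to\infty}(\|v\|+\|w\|)\le C(\epsilon+\bar g)\tag{26}$$

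whenever $\|v(0)\|+\|w(0)\|\le X$.

(b) Suppose in addition that $g=0$ and that $D_0$ is $\mu$-Lipschitz in $t$. For sufficiently small $\mu$ and $\epsilon$, the controller can also achieve $\limsup_{t\to\infty}\|\eta\|\le C\epsilon$ from every initial position.

(c) Let $\rho>1$. There are $\alpha,\Gamma,c>0$ such that, for each $\mu>0$, all small $\epsilon$ and every controller, some vehicle starts with $\|v\|+\|w\|=O(\epsilon)$ and reaches $\|w\|\ge c$. This vehicle has $M=I$, $C_{\rm cor}=0$, $g=0$ and a symmetric $\mu$-Lipschitz matrix $D=D(t)$. Hence (26) cannot hold with $C$ independent of $\epsilon$.

**Proof.**

*Step 1: Rejection.* The magnitude limits and (25) bound $\|v\|$ independently of $\epsilon$, and this provides $\ell$. Apply Lemma 3 with $\xi=v$, $z=w$ and $f=-g$. The estimate $\hat z_k=m_0(\eta_k-\eta_{k-1})/h$ uses only positions.

Hold $\tau=0$ until the first sample $t_{k_0}$ with
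$$t_{k_0}-h\ge(\bar m/\alpha)\log(1+X/\epsilon).$$
Then $\epsilon t_{k_0}\le C(X+\epsilon)$, so $\|w\|\le C(X+\epsilon)$ up to that time. From then on, (8) holds with $r_*=C_1(2\epsilon+\bar g)$. Apply Lemma 2 with $p=-d$ and rates $\epsilon L,\epsilon R$. Multiplying (15) by $\epsilon$ gives both bounds on $w$, and (24) gives those on $v$. The second bound in (26) holds after a time that is known in advance.

*Step 2: Station keeping.* At that time, restart the clock and the observer, with $k_0=1$. Introduce a commanded velocity by
$$\dot v_c=\kappa(u-v_c),\qquad v_c(0)=0,\qquad u=-\mathrm{sat}(\kappa\zeta_k,V\epsilon)\ \text{ on }[t_k,t_{k+1}),$$
where $\zeta=\eta+v_c/\kappa$ and the constants $V,\kappa>0$ are chosen below. The entries of $v_c$ and $\dot v_c$ are bounded by $V\epsilon$ and $2\kappa V\epsilon$. The equation in Lemma 3 holds with
$$\xi=v-v_c,\qquad p=D_0v_c-d,\qquad z=\tau-p,\qquad f=-M\dot v_c-(C_{\rm cor}+D-D_0)v_c.$$
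As long as $\|v\|\le\sqrt\epsilon$,
$$\|f\|+\big\|\tfrac d{dt}(D_0v_c)\big\|\le CV\epsilon\,(\kappa+\mu+\sqrt\epsilon).$$

Fix $L'$ with $L_i'>L_i$ and $\rho'<1$. For any $V$, sufficiently small $\kappa,\mu,\epsilon$ give $\|f\|\le\epsilon$, $p\in Q(\bar\tau)$ and $\dot p\in Q(\epsilon L')$. Lemmas 2 and 3 then give $\|z\|+\|\xi\|\le C_2\epsilon$, where $C_2$ does not depend on $V,\kappa,\mu,\epsilon$.

Take $V=2C_2$, and require also $\kappa h\le1$. For small $\epsilon$, we have $\|v\|\le(C_2+\sqrt nV)\epsilon<\sqrt\epsilon$, so by continuity these estimates hold for all time. Finally, $\dot\zeta=u+\xi$, and each entry of $\zeta$ satisfies
$$|\zeta_{k+1}|\le|\zeta_k|-h\min\{\kappa|\zeta_k|,\,2C_2\epsilon\}+hC_2\epsilon.$$
Hence $\limsup_k|\zeta_k|\le C_2\epsilon/\kappa$. Since $v$ and $v_c$ are $O(\epsilon)$, this proves (b).

*Step 3: Necessity.* Apply the construction of Theorem 2(b) to $\tau/\epsilon$ and $d/\epsilon$, but prescribe the velocity $v=\epsilon(t+t_s)b$. By (21) and (23),
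$$b^\top w\ge c\epsilon(t+t_s),\qquad \|\dot v\|\le C\epsilon,\qquad \|\ddot v\|\le C\epsilon/(t+t_s).$$
For $t_s$ large and independent of $\epsilon$, the matrix
$$D(t)=\mathcal M\!\left(b,\ \frac{w-\dot v}{\epsilon(t+t_s)}\right)$$
has spectrum in a fixed positive interval, and $\|\dot D\|\le C/t_s\le\mu$. It satisfies $\dot v+Dv=w$. The initial values of $v$ and $w$ are $O(\epsilon)$. The load is admissible until $\epsilon(t+t_s)=t_d$, at which time $\|w\|\ge ct_d$. $\square$

## VI. Conclusion

For a double integrator with unknown time-varying inertia, $\sum_iL_i/R_i=1$ is the exact threshold for rejection over all inertia bounds, and (17) is the exact worst-case rejection time. A controller that filters a convex uncertainty set together with its input attains both. The same threshold holds for damped vehicles with time-varying drag under slow loads.

The lower bounds use widely uncertain, time-dependent coefficients, so a narrower or time-invariant class may need less actuator speed. For stabilization with bounded loads, the critical value of $\rho$ is located only between $1$ and $2$. The controller also assumes exact operations on convex sets, and an efficient implementation remains to be developed.

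## References

[1] T. I. Fossen, *Handbook of Marine Craft Hydrodynamics and Motion Control*. Wiley, 2011.

[2] A. A. Stoorvogel and A. Saberi, "Output regulation of linear plants with actuators subject to amplitude and rate constraints," *Int. J. Robust Nonlinear Control*, vol. 9, 1999.

[3] J. A. Moreno, H. Ríos, L. Ovalle, and L. Fridman, "Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations," *IEEE Trans. Autom. Control*, vol. 67, pp. 6716–6722, 2022.

[4] J. Lee, R. Mukherjee, and H. K. Khalil, "Output feedback performance recovery in the presence of uncertainties," *Syst. Control Lett.*, vol. 90, 2016.

[5] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[6] J. Han, "From PID to active disturbance rejection control," *IEEE Trans. Ind. Electron.*, vol. 56, 2009.

[7] B.-Z. Guo and Z.-L. Zhao, *Active Disturbance Rejection Control for Nonlinear Systems: An Introduction*. Wiley, 2016.

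[8] M.-Q. Le, Y. Tan, J. Yang, J. Monty, and Y. Pu, "Input-constrained active disturbance rejection control for AUVs," arXiv:2610.17498, 2026.

[9] F. C. Schweppe, "Recursive state estimation: Unknown but bounded errors and system inputs," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[10] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020, arXiv:1811.00999.

[11] M. Sellke, "Chasing convex bodies optimally," in *Proc. SODA*, 2020, arXiv:1905.11968.

[12] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. SODA*, 2020, arXiv:1905.11877.

[13] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[14] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," arXiv:2103.11055, 2021.

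[15] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[16] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, pp. 293–321, 1993.

[17] H. Takagi, *Analysis of Polling Systems*. MIT Press, 1986.

[18] J. Vander Hook and V. Isler, "Pursuit and evasion with uncertain bearing measurements," Univ. of Minnesota, Tech. Rep. 14-002, 2014.

[19] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[20] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

[21] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.
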